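# E-MFVI: Exact Sampling in Mean-Field Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field variational inference (MFVI) replaces a target $\pi\propto e^{-V}$ on $\mathbb R^d$ by the product measure $\pi^\star$ closest to it in Kullback–Leibler divergence. The factors of $\pi^\star$ are defined implicitly through high-dimensional integrals. Even for smooth, strongly convex $V$, existing guarantees require a number of gradient queries that is polynomial in the inverse accuracy. We determine how much of this cost is necessary. At a fixed condition number, *computing* $\pi^\star$ to Wasserstein accuracy $\varepsilon$ takes $\tilde\Theta(d/\varepsilon^2)$ queries. In contrast, *sampling* from $\pi^\star$ can be done with no error at all. We give an algorithm, E-MFVI, whose output has law exactly $\pi^\star$ and whose expected cost is polynomial in the dimension and the condition number. It needs neither weak interactions nor derivatives of $V$ beyond the second.

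## 1 Introduction

**Background and previous work:** Variational inference approximates an intractable distribution by a member of a simpler family, and is a standard alternative to Markov chain Monte Carlo in Bayesian machine learning [5]. The classical family consists of all product measures. Given $\pi\propto e^{-V}$ on $\mathbb R^d$, one seeks
$$\pi^\star=\arg\min\{\mathrm{KL}(q\,\|\,\pi):\ q=q_1\otimes\cdots\otimes q_d\}.$$
Suppose that $V$ is $C^2$ with $I\preceq\nabla^2V\preceq\kappa I$. Then the minimizer exists, is unique, and satisfies
$$\pi_i^\star(\mathrm ds)\propto e^{-u_i(s)}\,\mathrm ds,\qquad u_i(s)=\mathbb E\,V(s,Y_{-i}),\qquad Y\sim\pi^\star, \tag{1}$$
where $(s,y_{-i})$ is $y$ with its $i$th coordinate replaced by $s$ [15, Theorem 1.1].

Coordinate ascent converges geometrically if the expectations in (1) are evaluated exactly [3, 17]. For a general $V$ they must be estimated. Stochastic gradient descent over transport maps [11] and particle methods [7, 20] do this, with guarantees polynomial in $d$, $\kappa$ and $1/\varepsilon$. Meanwhile, $\pi$ itself can be sampled with $\kappa\sqrt d\,\mathrm{polylog}(\kappa d/\varepsilon)$ first-order queries [1]. In terms of accuracy, the known bounds for the approximation are thus exponentially worse than those for the distribution it replaces. To our knowledge, the query complexity of computing $\pi^\star$ was not known, nor was it known whether $\pi^\star$ admits a high-accuracy sampler.

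**This paper:** We answer both questions. Computing $\pi^\star$ is limited by the variance of Monte Carlo integration, and we identify the resulting rate. The law of a single sample, however, averages over the randomness of the algorithm, so only bias has to be removed. This is difficult because (1) is nonlinear, and its expectations are taken under the very law we want to sample.

The construction has three parts. We first expand (1) around a pilot approximation. The expansion defines a recursive estimator of $u_i'$ that makes fewer than one recursive call on average, and is exactly unbiased if the pilot is accurate. A random pilot is sometimes inaccurate, and no test detects this with certainty. We therefore overcorrect the failures that are detected, by exactly the amount that cancels those that are missed. Finally, a rejection sampler turns unbiased estimates of $u_i'$ into a draw from $\pi_i^\star$.

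The paper makes two contributions:

- It gives an exact sampler for $\pi^\star$ with expected cost polynomial in $d$ and $\kappa$.
- It shows that $\tilde O(\kappa^2d/\varepsilon^2)$ queries suffice to compute $\pi^\star$, and that $\tilde\Omega(d/\varepsilon^2)$ are necessary.

## 2 Main results

### 2.1 Statements

A *query* returns $\nabla V(x)$ at a chosen point $x$. The *cost* of an algorithm counts queries, draws of uniform random variables, and operations on real numbers, including elementary functions and the Gaussian distribution function. We write $C,c$ for positive absolute constants and $\mathrm{poly}$ for a quantity bounded by $(2d\kappa)^C$.

**A1.** *The potential $V$ is $C^2$, satisfies $I\preceq\nabla^2V\preceq\kappa I$ for a known $\kappa$, and has $|\nabla V(0)|\le1$.*

Any $C^2$ potential with known positive Hessian bounds is brought to this form by rescaling and by moving the origin with gradient descent. Under A1, (1) gives $1\le u_i''\le\kappa$. Hence $\pi^\star$ satisfies the Poincaré inequality with constant $1$, and its marginal densities are at most $\sqrt\kappa$. Integration by parts gives $d=\mathbb E\langle Y,\nabla V(Y)\rangle\ge\mathbb E|Y|^2-\mathbb E|Y|$, so
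$$\mathbb E|Y|^2\le4d. \tag{2}$$

We begin with the cost of computing $\pi^\star$.

**Theorem 1.** *Assume A1. For every $n\ge3$, there is an algorithm with $n$ queries and cost polynomial in $d,\kappa,n$ that returns a coordinatewise piecewise linear image $\hat q$ of the standard Gaussian such that*
$$\tfrac12\,\mathbb E\,W_2^2(\hat q,\pi^\star)\le\mathbb E\,\mathrm{KL}(\hat q\,\|\,\pi)-\mathrm{KL}(\pi^\star\|\,\pi)\le C\kappa^2\,\frac{d\log n}{n}.$$

In particular, the average error per coordinate does not depend on $d$. The next result shows that the dependence on $d$ and $n$ is optimal up to logarithms.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $m=\lceil\log_2(80d/\varepsilon^2)\rceil$, and suppose that $d>m$. Consider a randomized algorithm that makes at most $n\ge1$ queries and returns a probability measure $\hat q$. If $\mathbb P(W_2(\hat q,\pi^\star)\le\varepsilon)\ge3/4$ for every $V$ satisfying A1 with $\kappa=3$, then*
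$$n\ge c\,d/(\varepsilon^2m^7).$$
*This holds even if a query returns $V(x)$ and all its derivatives.*

These theorems are proved in Appendices A.1 and A.2. By Theorem 2, a method that first computes an $\varepsilon$-accurate approximation and then samples from it must pay essentially $\varepsilon^{-2}$. Our main result avoids this cost.

**Theorem 3.** *Assume A1. There is an algorithm, E-MFVI, such that*

(i) *its output has law exactly $\pi^\star$;*

(ii) *its expected cost is at most $(2d\kappa)^C$.*

### 2.2 Elements of proofs

**Bounded unbiased estimators:** A *subroutine* is a randomized procedure that halts almost surely and uses fresh randomness at every call. It is an *estimator* of $f$ if its output on input $t$ has mean $f(t)$. It has *range* $\rho$ if its output always lies in $[-\rho,\rho]$. Such an output can be randomly *rounded* to $\{-\rho,\rho\}$ without changing its mean. A *$p$-coin* is a Bernoulli variable with mean $p$.

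We repeatedly use Wald's bound: if a procedure makes at most $a$ calls on average, each of conditional expected cost at most $b$, then these calls cost at most $ab$ on average. The next two lemmas are proved in Appendix B.

**Lemma 4.** *The following can be generated from independent copies of the input. The bounds on range and expected cost hold even when the stated condition on the mean fails.*

(i) *Splitting. From a variable of range $1$ and mean $\mu$, and an integer $k\ge1$: a $\psi_k(\mu)$-coin at cost $O(k^2)$, where $\psi_k(\mu)-\psi_k(-\mu)=\mu$ and $\psi_k(\mu)\le\mu_++1/(2k)$.*

(ii) *Amplification. From a $p$-coin and $b\ge1$: a coin at cost $O(b)$, whose mean is $bp$ if $p\le1/(2b)$.*

(iii) *Inversion. From a $p$-coin: a variable in $[0,2]$ at cost $O(1)$, whose mean is $1/p$ if $p\ge3/4$.*

(iv) *Shrinking. From a variable of range $\rho$ and mean $\mu$, and $0<r\le\rho$: a variable of range $r$ at cost $O((\rho/r)^3)$, whose mean is $\mu$ if $|\mu|\le r/8$.*

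(v) *Exponentiation. From a $[0,L]$-valued estimator of $f$ on a bounded interval $I$: an $\exp(-\int_If)$-coin, using $L|I|$ calls on average.*

**Lemma 5.** *Let $\mathcal A$ be a procedure with values in $\{-\rho,\rho\}$ that may call a subroutine with the same input space and values. Suppose that, for every input and every such subroutine, $\mathcal A$ makes at most $1/2$ calls on average and has expected cost at most $b$ outside these calls.*

(i) *When $\mathcal A$ is used as its own subroutine, it halts almost surely and has expected cost at most $2b$.*

(ii) *Let $|f|\le\rho$. If $\mathcal A$ estimates $f$ whenever its subroutine does, then this recursive procedure estimates $f$.*

**Sampling one coordinate:** Set
$$M=2\kappa\sqrt d,\qquad A=8M+2,\qquad R=2A,\qquad r_0=\frac1{2R(1+R)}.$$

**Lemma 6.** *Let $u:\mathbb R\to\mathbb R$ be locally absolutely continuous. Let $D$ be an estimator of $u'$ whose outputs always satisfy*
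$$\operatorname{sgn}(s)D(s)\ge|s|/2-A,\qquad|D(s)|\le2\kappa|s|+A. \tag{3}$$
*There is a trial that draws $S$ with density proportional to $\exp(-(|s|-R)_+^2/4)$, then accepts or rejects it, such that:*

(i) *given acceptance, $S$ has density proportional to $e^{-u}$;*

(ii) *given $S$, the expected number of operations and calls to $D$ is at most $\mathrm{poly}\cdot(1+S^2)$, and all calls are at points with $|s|\le R\vee|S|$;*

(iii) *if $\int_{-R}^R|u'-u_i'|\le1$ for some $i$, the acceptance probability is at least $1/\mathrm{poly}$.*

The proof is in Appendix A.3. It remains to estimate $u_i'$ without bias.

**The fixed-point equation:** Let $\mathbb T=\{1,\dots,d\}\times\mathbb R$. For $t=(i,s)$, put $w(t)=1+|s|$ and $\nu(\mathrm dt)=\mathrm ds/(2d\,w(t)^2)$, which is a probability measure on $\mathbb T$. Define
$$g_t(y)=\frac{\partial_iV(s,y_{-i})-\partial_iV(se_i)}{w(t)},\qquad\chi_t(y)=2d\,w(t)^3\big(\mathbf 1_{\{y_i>s\}}-\mathbf 1_{\{s<0\}}\big).$$
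We write $\|\cdot\|$ for the supremum norm. For a bounded measurable $F$ on $\mathbb T$, let
$$H_F(y)=\int F(t)\chi_t(y)\,\nu(\mathrm dt)=\sum_i\int_0^{y_i}(1+|s|)F(i,s)\,\mathrm ds.$$
Define the product measure $\pi_F$ and the map $\Phi$ by
$$\pi_F(\mathrm dy)\propto\exp\Big(-\sum_iV(y_ie_i)-H_F(y)\Big)\mathrm dy,\qquad\Phi(F)(t)=\pi_F(g_t).$$
With $F^\star(t)=\pi^\star(g_t)$, equations (1) and (2) give
$$u_i'(s)=\partial_iV(se_i)+w(t)F^\star(t),\qquad|F^\star(t)|\le M/w(t),\qquad\Phi(F^\star)=F^\star. \tag{4}$$

We only use $F$ with $\|F-F^\star\|\le r_0$. For these $F$, the derivatives of the marginal potentials of $\pi_F$ satisfy (3). The measures $\pi_F$ thus have uniformly Gaussian tails, and we may differentiate under the integral along segments. The first two derivatives of $\Phi$ have the following kernels with respect to $\nu$:
$$K_F(t,t')=-\pi_F(\bar g_t\bar\chi_{t'}),\qquad Q_F(t,t',t'')=\pi_F(\bar g_t\bar\chi_{t'}\bar\chi_{t''}).$$
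Here a bar denotes centering under $\pi_F$. Put $\theta^\star=(F^\star,K_{F^\star})$. The norm of such a pair is the larger of its two supremum norms.

**Lemma 7.** *Assume A1. There is $\Lambda=\mathrm{poly}$, depending only on $d$ and $\kappa$, with $\Lambda\ge1/r_0$ and the following properties.*

(i) *There are procedures $\hat\Phi,\hat K,\hat Q$ of range $\Lambda$ that use a subroutine $\hat F$. For every subroutine, their expected cost is at most $\Lambda$, counting each call as one operation. If $\hat F$ estimates $F$ and always satisfies $|\hat F(t)-F^\star(t)|\le r_0$, then they estimate $\Phi(F)$, $K_F$ and $Q_F$. In particular, these three functions are bounded by $\Lambda$ when $\|F-F^\star\|\le r_0$.*

(ii) *For every bounded measurable $h$, $\|h\|\le\Lambda\|h-K_{F^\star}h\|$.*

(iii) *For $\delta,\eta\in(0,1)$, one can generate a pilot $\theta=(F_0,K_0)$ with $\mathbb P(\|\theta-\theta^\star\|>\delta)\le\eta$. Both components are step functions for a deterministic partition of $\mathbb T$ into intervals. The cost and the size of the partition are polynomial in $d,\kappa,1/\delta,1/\eta$.*

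The proof is in Appendix A.4. We can now construct E-MFVI.

*Proof of Theorem 3.* Set
$$r=\frac1{24\Lambda^3},\qquad p=\frac1{12\Lambda},\qquad\delta=\frac r{192\Lambda^2}.$$
Call a pilot $\theta$ *accurate* if $\|\theta-\theta^\star\|\le3\delta$.

*Step 1: estimation given a pilot.* For each $\theta$ we construct a subroutine $B_\theta$ of range $2M$ and expected cost $\mathrm{poly}$. It estimates $F^\star$ if $\theta$ is accurate.

If $\theta$ is accurate, then $\|\theta\|\le2\Lambda$. Since $3\delta\Lambda\le1/2$, Lemma 7(ii) also gives $\|h\|\le2\Lambda\|h-K_0h\|$ for every $h$. As $K_0$ has finite rank, $I-K_0$ has an inverse $P$. This inverse is the identity plus a step kernel, and is found by inverting a matrix. Viewed as a signed kernel, it has mass $|P|(t,\mathbb T)\le2\Lambda$ for all $t$.

The algorithm checks that $\|\theta\|\le2\Lambda$, that $P$ exists, and that the mass bound holds. If a check fails, $B_\theta$ returns $0$.

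For an accurate pilot, let $h=F^\star-F_0$. Taylor's formula applied to $F^\star=\Phi(F_0+h)$ gives
$$h=P\Big[\{\Phi(F_0)-F_0\}+(K_{F_0}-K_0)h+\int_0^1(1-\tau)\,Q_{F_0+\tau h}[h,h]\,\mathrm d\tau\Big]. \tag{5}$$
The bounds on $K_F$ and $Q_F$ also give
$$\|\Phi(F_0)-F_0\|\vee\|K_{F_0}-K_0\|\le3\delta(\Lambda+1)\le r/(32\Lambda). \tag{6}$$

Consider the following procedure, with input $t_0$ and a subroutine $\hat h$ taking values in $\{-r,r\}$. Draw $t$ from the normalization of $|P|(t_0,\cdot)$. Independently draw $t',t''\sim\nu$ and $\tau$ uniform on $[0,1]$. Form $X$ in one of three ways:

- With probability $3/4-p$, run $\hat\Phi$ on the deterministic subroutine $F_0$. Shrink $\hat\Phi(t)-F_0(t)$ to range $r/(4\Lambda)$ and divide by $3/4-p$.
- With probability $1/4$, run $\hat K$ on $F_0$. Shrink $\hat K(t,t')-K_0(t,t')$ to range $1/(8\Lambda)$ and multiply by $4\hat h(t')$.
- With probability $p$, run $\hat Q$ on the subroutine $F_0+\tau\hat h$, and take $(1-\tau)\hat Q(t,t',t'')\hat h(t')\hat h(t'')/p$.

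In every case $|X|\le r/(2\Lambda)$. Multiply $X$ by the mass $|P|(t_0,\mathbb T)$ and by the sign of $P(t_0,\cdot)$ at $t$. Round the result to $\{-r,r\}$ and return it.

For any pilot that passes the checks and any $\hat h$, the expected number of calls to $\hat h$ is at most $1/4+p(\Lambda+2)\le1/2$. The remaining expected cost is $\mathrm{poly}$.

Suppose now that $\theta$ is accurate and that $\hat h$ estimates $h$, which satisfies $\|h\|\le3\delta\le r$. By (6), both shrinking operations preserve means. Moreover, $F_0+\tau\hat h$ estimates $F_0+\tau h$ and stays within $2r\le r_0$ of $F^\star$. All calls use fresh randomness, so (5) shows that the output has mean $h(t_0)$.

By Lemma 5, the recursive version of this procedure has expected cost $\mathrm{poly}$, and it estimates $h$ when $\theta$ is accurate. Let $B_\theta$ add $F_0$ to its output and truncate the sum to $[-2M,2M]$. The truncation has no effect for accurate pilots.

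*Step 2: cancelling the bias from inaccurate pilots.* We construct an estimator of $F^\star$ with values in $\{-22M,22M\}$, using a subroutine $\hat F$ with the same values. Let $C_1\ge1$ be an absolute bound on the expected number of copies needed to shrink from range $22M$ to range $8M$. Generate pilots by Lemma 7(iii), with the above $\delta$ and $\eta=1/(4C_1)$.

On input $t$, draw a pilot $\theta$ and compute $B=B_\theta(t)$. An *alarm* for $\theta$ is the indicator that a fresh pilot $\theta'$ satisfies $\|\theta-\theta'\|>2\delta$. Denote its mean by $a(\theta)$. Draw one alarm.

- If it is $0$, take $B$.
- If it is $1$, take $B+J(U-B)$. Here $J$ is obtained by applying inversion to fresh alarms for $\theta$, and $U$ by shrinking $\hat F(t)$ to range $8M$.

The result has modulus at most $2M+2\cdot10M=22M$. Round it and return it.

The first alarm can equal $1$ only if one of its two pilots is more than $\delta$ from $\theta^\star$. Hence, for every $\hat F$, the expected number of calls to $\hat F$ is at most $2\eta C_1=1/2$. The remaining expected cost is $\mathrm{poly}$.

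Suppose that $\hat F$ estimates $F^\star$. Since $|F^\star|\le M$, we have $\mathbb EU=F^\star(t)$. Write $z=\mathbb E[B\mid\theta]$. The conditional mean of the output given $\theta$ is
$$z+a(\theta)\,\mathbb E[J\mid\theta]\,\big(F^\star(t)-z\big). \tag{7}$$
If $\theta$ is accurate, then $z=F^\star(t)$. If it is not, every $\theta'$ within $\delta$ of $\theta^\star$ raises the alarm. Then $a(\theta)\ge1-\eta\ge3/4$, and so $a(\theta)\mathbb E[J\mid\theta]=1$. In both cases (7) equals $F^\star(t)$. Lemma 5 now gives an estimator of $F^\star$ with range $22M$ and expected cost $\mathrm{poly}$.

*Step 3: sampling.* For $t=(i,s)$, shrink this estimator to range $8M/w(t)$ and call the result $\tilde F(t)$. By (4), its mean is still $F^\star(t)$. Therefore
$$D_i(s)=\partial_iV(se_i)+w(t)\tilde F(t)$$
estimates $u_i'(s)$. It satisfies (3) and has expected cost at most $\mathrm{poly}\cdot(1+|s|)^3$.

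Repeat the trial of Lemma 6 with $D_i$ until it accepts. The accepted point has law $\pi_i^\star$. Each trial has expected cost $\mathrm{poly}$, by Lemma 6(ii) and the Gaussian tails of the proposal. The expected number of trials is $\mathrm{poly}$, by Lemma 6(iii). Doing this independently for $i=1,\dots,d$ proves the theorem. ∎

### 2.3 Related works

Jiang, Chewi and Pooladian [11] formulated MFVI as convex optimization over piecewise linear transport maps, with slopes constrained through Caffarelli's theorem. Theorem 1 uses their parametrization. Their stochastic method works in the $L^2$ geometry, where the variance bound grows with the number of pieces. We use a Sobolev geometry, in which the entropy supplies strong convexity and the variance does not depend on that number. Nearly dimension-free rates for parametric location–scale families appear in [13]. The methods of [7, 20] treat the nonparametric problem and retain an error from the finite number of particles.

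For the related problem of sampling stationary laws of mean-field diffusions, Kook et al. [14] obtain costs polynomial in $1/\varepsilon$. Corrections of the particle bias in mean-field optimization are studied in [22].

Our tools come from exact simulation. Bernoulli factories go back to [12, 19]. Lemma 4(ii) is a version of Huber's linear factories [8, 9]; we prove it because we need its cost outside its range of validity. Lemma 4(v) is the Poisson coin of [4]. Branching representations of nonlinear equations are classical [18], and subcritical recursion is used for perfect sampling of spin systems in [2]. Randomized telescoping [21] also removes bias, but generally produces unbounded signed estimates. These cannot in general be converted into nonnegative ones [10], which is why we track ranges throughout.

## 3 Conclusion

For well-conditioned log-concave targets, computing the optimal mean-field approximation takes $\tilde\Theta(d/\varepsilon^2)$ queries, whereas an exact sample from it has polynomial expected cost. The polynomial in Theorem 3 has a large degree, which we have not optimized, so the theorem is a complexity result and does not yet give a practical sampler. The best dimension dependence for exact sampling remains open. So do the optimal dependence on $\kappa$ and the extension to factors of large dimension.

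## A Proofs

### A.1 Proof of Theorem 1

Let $\gamma$ be the standard Gaussian density on $\mathbb R$, and let $Z\sim\gamma^{\otimes d}$. Consider coordinatewise Lipschitz maps $T=(T_i)$ with slopes in $[\kappa^{-1/2},1]$. Up to an additive constant, the KL divergence of the law of $T(Z)$ from $\pi$ is
$$\mathcal F(T)=\mathbb EV(T(Z))-\sum_i\mathbb E\log T_i'(Z_i).$$

Let $T_i^\star$ be the increasing map from $\gamma$ to $\pi_i^\star$. Since $1\le u_i''\le\kappa$, Caffarelli's contraction theorem [6], applied to this map and its inverse, places its slope in $[\kappa^{-1/2},1]$. For Lipschitz $f$, (1) and integration by parts give
$$\mathbb E[\partial_iV(T^\star(Z))f(Z_i)]=\mathbb E[u_i'(T_i^\star(Z_i))f(Z_i)]=\mathbb E[f'(Z_i)/(T_i^\star)'(Z_i)].$$
Thus the first variation of $\mathcal F$ vanishes at $T^\star$. On the allowed slopes, the second derivative of $-\log$ lies in $[1,\kappa]$. Writing $\|T\|_{H^1}^2=\sum_i\mathbb E[T_i(Z_i)^2+T_i'(Z_i)^2]$, we obtain
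$$\tfrac12\|T-T^\star\|_{H^1}^2\le\mathcal F(T)-\mathcal F(T^\star)\le\tfrac\kappa2\|T-T^\star\|_{H^1}^2. \tag{8}$$
This implies the first inequality of the theorem.

*Parametrization.* Let $R_n=\sqrt{2\log n}$. Divide $[-R_n,R_n]$ into $\lceil\kappa n\rceil$ equal intervals $I_k$, with Gaussian masses $\gamma_k$. Let $T_i$ have mean $m_i$, slope $a_{ik}$ on $I_k$, and slope $1$ elsewhere. Explicitly,
$$T_i(s)=m_i+\int T_i'(x)\,\omega(x,s)\,\mathrm dx,\qquad\omega(x,s)=\mathbf 1_{\{x<s\}}-\mathbb P(Z_1>x).$$
We impose $|m|\le2\sqrt d$ and $a_{ik}\in[\kappa^{-1/2},1]$.

The change-of-variables formula gives $(T_i^\star)''/(T_i^\star)'=-s+u_i'(T_i^\star)(T_i^\star)'$. The function $u_i'\circ T_i^\star$ is $\kappa$-Lipschitz and has Gaussian mean zero. Hence $|(T_i^\star)''(s)|\le2\kappa(1+|s|)$.

Choose $T^\circ$ with the same mean as $T^\star$, which is allowed by (2), and with the same average slope on each $I_k$. By the Gaussian Poincaré inequality,
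$$\|T^\circ-T^\star\|_{H^1}^2\le2d\{CR_n^4/n^2+\mathbb P(|Z_1|>R_n)\}\le Cd/n.$$
By (8), restricting to this family increases the minimum of $\mathcal F$ by at most $C\kappa d/n$.

*Optimization.* Equip the parameters with the squared norm $|m|^2+\sum_{i,k}\gamma_ka_{ik}^2$. In this norm $\mathcal F$ is $1$-strongly convex: the potential term controls $m$, and the entropy term controls $a$. Projection onto the constraints rescales $m$ and truncates each slope. One query gives the unbiased gradient
$$G^m=\nabla V(T(Z)),\qquad G^a_{ik}=\frac{\partial_iV(T(Z))}{\gamma_k}\int_{I_k}\omega(x,Z_i)\,\mathrm dx-\frac1{a_{ik}}.$$
By Cauchy–Schwarz on each $I_k$, its squared norm is at most
$$\sum_i\partial_iV(T(Z))^2\{1+2\Omega(Z_i)\}+2\kappa d,\qquad\Omega(s)=\int_{-R_n}^{R_n}\frac{\omega(x,s)^2}{\gamma(x)}\,\mathrm dx.$$
For $x\ge0$,
$$\mathbb E[(1+Z_1^2)\omega(x,Z_1)^2]\le\mathbb E[(1+Z_1^2)\mathbf 1_{\{Z_1>x\}}]+2\,\mathbb P(Z_1>x)^2\le C(1+x)\gamma(x).$$
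By symmetry, $\mathbb E[(1+Z_1^2)\Omega(Z_1)]\le CR_n^2$.

The function $\partial_iV\circ T$ is $\kappa$-Lipschitz. Resampling $Z_i$ therefore gives
$$\mathbb E[\partial_iV(T(Z))^2\mid Z_i]\le2\,\mathbb E[\partial_iV(T(Z))^2]+2\kappa^2(1+Z_i^2).$$
Also $\mathbb E|\nabla V(T(Z))|^2\le2+2\kappa^2(|m|^2+d)\le12\kappa^2d$. Together, these bounds show that the stochastic gradient has second moment at most $B^2=C\kappa^2d\log n$.

Run $n$ projected stochastic gradient steps, using step size $2/(\ell+1)$ at step $\ell$. Average the points at which gradients were taken, with weights proportional to $\ell$. For a $1$-strongly convex objective and gradients with second moment at most $B^2$, this average has expected suboptimality at most $2B^2/(n+1)$ [16]. Adding the approximation error completes the proof. ∎

### A.2 Proof of Theorem 2

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For signs $z=(z_v)_{v\in\{-1,1\}^m}$, define on $\mathbb R\times\mathbb R^m$
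$$U_z(x_0,x)=x_0^2+|x|^2+\alpha\sin(x_0)\varphi_z(x),\qquad\varphi_z(x)=\sum_vz_v\prod_{j=1}^m\zeta(mv_jx_j).$$
The summands are supported in different orthants. Thus $|\varphi_z|\le1$, and a query reveals at most one sign. The Hessian of $\sin(x_0)\varphi_z(x)$ has norm at most $Cm^3$. Taking $\alpha=c/m^3$ small enough ensures A1 with $\kappa=3$, as well as $m\alpha^2\le1/2$.

Under the mean-field optimum for $U_z$, let $\mu$ be the mean of $\sin x_0$ and $\beta$ the mean of $\varphi_z$. By (1), the marginal of $x_0$ is proportional to $\exp(-x_0^2-\alpha\beta\sin x_0)$. As a function of the tilt $\alpha\beta\in[-1,1]$, the mean of $\sin x_0$ vanishes at $0$ and has derivative in $[-1,-c]$. Hence $\mu$ and $\beta$ have opposite signs, and $c\alpha|\beta|\le|\mu|\le\alpha|\beta|$.

Under the density proportional to $e^{-|x|^2}$, the mean of $\varphi_z$ is $c_m\bar z$. Here $\bar z$ is the average sign, and $c_m\ge(1-2/m)^m\ge1/11$ because $m\ge7$. By (1), the optimal law of $x$ tilts this density by a potential bounded by $m\alpha|\mu|\le|\beta|/2$. Differentiating along the tilt gives $|\beta-c_m\bar z|\le|\beta|/2$. Consequently, for an absolute constant $c_1\le1$,
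$$\operatorname{sgn}\mu=-\operatorname{sgn}\bar z,\qquad|\mu|\ge c_1\alpha|\bar z|. \tag{9}$$

Let $V$ be a sum of $N=\lfloor d/(m+1)\rfloor$ such potentials on disjoint blocks, plus the squares of any remaining coordinates. Its mean-field optimum is the product of the block optima. Set
$$p=\frac{\sqrt{80}\,\varepsilon}{c_1\alpha\sqrt N}.$$
It suffices to prove $n\ge c/p^2$, so we may assume $p\le1/2$.

Independently for each block, draw a uniform sign $\sigma$, and then independent signs $z_v$ with mean $\sigma p$. Call the block *typical* if $|\bar z-\sigma p|\le p/2$. By Chebyshev's inequality and the choice of $m$, a block is atypical with probability at most $4/(2^mp^2)\le1/20$.

In each block, guess $\sigma$ to be the sign of $-\hat q(\sin x_0)$. The squared errors of these $N$ means sum to at most $W_2^2(\hat q,\pi^\star)$. When the algorithm succeeds, (9) shows that at most $\varepsilon^2/(c_1\alpha p/2)^2=N/20$ typical blocks are guessed wrongly. The expected fraction of wrong guesses is therefore at most $1/4+1/20+1/20=0.35$.

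Now fix one block and condition on all the others. The algorithm sees at most $n$ independent signs with mean $\sigma p$. The KL divergence between its transcripts under the two values of $\sigma$ is at most $3np^2$. By Pinsker's inequality, the guess is wrong with probability at least $(1-\sqrt{3np^2/2})/2$. Comparing the two bounds gives $n\ge0.06/p^2$. ∎

### A.3 Proof of Lemma 6

Put $L=3\kappa R$ and $k=\lceil LR\rceil$. Let $\bar S$ be the projection of $S$ onto $[-R,R]$, and let $\sigma=\operatorname{sgn}S$. Define
$$E_1(x)=L\int_{-R}^x\psi_k(u'/L)+L\int_x^R\psi_k(-u'/L),$$
$$E_2=\int_R^{R\vee|S|}\Big(\sigma u'(\sigma x)-\frac{x-R}2\Big)\mathrm dx.$$
The trial accepts with probability $\exp(-E_1(\bar S)-E_2)$.

By (3), $|D|\le L$ on $[-R,R]$. Splitting and exponentiation thus produce an $e^{-E_1(\bar S)}$-coin. By (3) again, $\sigma D(\sigma x)-(x-R)/2$ lies in $[0,3\kappa|S|]$ for $R\le x\le|S|$. Exponentiation therefore produces an $e^{-E_2}$-coin. Lemma 4 now gives (ii).

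Since $\psi_k(\mu)-\psi_k(-\mu)=\mu$, the function $E_1-u$ is constant on $[-R,R]$. Moreover, $E_2=u(S)-u(\bar S)-(|S|-R)_+^2/4$. The proposal density times the acceptance probability is thus proportional to $e^{-u}$, which proves (i).

For (iii), equation (4) shows that the minimizer $s^\star$ of $u_i$ satisfies $|s^\star|\le|u_i'(0)|\le M+1\le R-1$. For $|x|\le R$,
$$E_1(x)\le\int_{-R}^x(u')_++\int_x^R(u')_-+1\le u_i(x)-u_i(s^\star)+2.$$
Hence $E_1(x)\le5/2$ when $|x-s^\star|\le\kappa^{-1/2}$. The proposal falls in this interval with probability at least $c/(R\sqrt\kappa)$. ∎

### A.4 Proof of Lemma 7

*Proof of (i).* Each of $\Phi(F)(t)$, $K_F(t,t')$ and $Q_F(t,t',t'')$ is a fixed polynomial in moments $\pi_F(\varphi)$, where $\varphi$ is a product of at most one $g$ and at most two $\chi$'s. The function $\chi_{(i,s)}$ vanishes unless $|s|\le|y_i|$. Therefore
$$|\varphi(y)|\le4\kappa d^{5/2}(1+|y|_\infty)^7.$$
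Products of moments are estimated by products of independent estimates, so it suffices to treat one moment.

For coordinate $i$, let $D_i(s)$ be $\partial_iV(se_i)+(1+|s|)\hat F(i,s)$, projected onto the interval defined by (3). Call $\hat F$ *valid* if it meets the hypothesis of (i). For a valid $\hat F$, the projection has no effect, and $D_i$ estimates the derivative of the $i$th marginal potential $v_i$ of $\pi_F$. Also $\int_{-R}^R|v_i'-u_i'|\le1$ by the choice of $r_0$.

For each coordinate, run at most $n_0=\mathrm{poly}$ trials of Lemma 6 and keep the first accepted point. Call this a *run*, and say that it succeeds if every coordinate obtains a point. By Lemma 6(iii), we can choose $n_0$ so that the success probability $p_0$ is at least $3/4$ for every valid $\hat F$. Given success, the resulting vector $Y$ then has law $\pi_F$. A run has expected cost $\mathrm{poly}$ for every $\hat F$, valid or not.

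The variable $\varphi(Y)$ is unbounded, so we modify it. Let $\varphi_0=\varphi\,\mathbf 1_{\{|y|_\infty\le R+1\}}$. Let $\varphi_j$ be $\varphi$ times the indicator that $|y_j|>R+1$ and that $j$ is the first index maximizing $|y_j|$. Then $\varphi=\sum_{j=0}^d\varphi_j$. With $\sigma_j=\operatorname{sgn}Y_j$, translation gives, for $j\ge1$,
$$\pi_F(\varphi_j)=\mathbb E\big[\mathbf 1_{\{|Y_j|>R\}}\,\varphi_j(Y+\sigma_je_j)\,e^{-\{v_j(Y_j+\sigma_j)-v_j(Y_j)\}}\big].$$
On $\{|Y_j|>R\}$, the exponential equals
$$e^{-(|Y_j|-R)/2}\exp\Big(-\int_{|Y_j|}^{|Y_j|+1}\Big\{\sigma_jv_j'(\sigma_jx)-\frac{|Y_j|-R}2\Big\}\mathrm dx\Big).$$
By (3), the integrand has an estimator with values in $[0,3\kappa(|Y_j|+1)]$. Exponentiation gives a coin $N_j$ for the second factor. Given success, the variable
$$W=\varphi_0(Y)+\sum_{j=1}^d\mathbf 1_{\{|Y_j|>R\}}\,\varphi_j(Y+\sigma_je_j)\,e^{-(|Y_j|-R)/2}N_j$$
thus has mean $\pi_F(\varphi)$. Its range is $\mathrm{poly}$, because $(2+x)^7e^{-(x-R)/2}\le CR^7$ for $x\ge R$. The coins have expected cost $\mathrm{poly}$ for every $\hat F$, because each $Y_j$ is one of at most $n_0$ proposals.

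Set $W=0$ if the run fails, so that $\mathbb EW=p_0\pi_F(\varphi)$ for valid $\hat F$. Apply inversion to the success indicators of fresh runs, and multiply the result by $W$. This gives the required estimator. ∎

*Proof of (ii).* Let $b=h-K_{F^\star}h$, and take all expectations under $\pi^\star$. Write $H_h=\sum_iH_i(y_i)$ and $H_b=\sum_iB_i(y_i)$. Multiplying the definition of $b$ by $w$ gives, for almost every $s$,
$$H_i'(s)+\operatorname{Cov}\big(\partial_iV(s,Y_{-i}),H_h(Y)\big)=B_i'(s). \tag{10}$$
Define
$$\xi_i(s)=e^{u_i(s)}\int_s^\infty\bar H_i\,e^{-u_i}=-e^{u_i(s)}\int_{-\infty}^s\bar H_i\,e^{-u_i}.$$
Then $\bar H_i=u_i'\xi_i-\xi_i'$. Strong convexity of $u_i$ shows that $\xi_i$ grows at most polynomially. The same then holds for $\xi_i'$ and, almost everywhere, for $\xi_i''$.

Integration by parts gives $\operatorname{Cov}(f,H_i)=\mathbb E[f'\xi_i]$ for absolutely continuous $f$ whose derivative grows at most polynomially. Since $H_i'=u_i''\xi_i+u_i'\xi_i'-\xi_i''$, a second integration by parts gives
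$$\operatorname{Var}H_i=\mathbb E[H_i'\xi_i]=\mathbb E[(\xi_i')^2+u_i''\xi_i^2].$$

The covariance in (10) equals $\sum_{j\ne i}\mathbb E[\partial_{ij}V(s,Y_{-i})\xi_j(Y_j)]$. Also $u_i''(s)=\mathbb E\,\partial_{ii}V(s,Y_{-i})$. Multiply (10) by $\xi_i(s)$, integrate against $\pi_i^\star$, and sum over $i$. With $\xi=(\xi_i(Y_i))_i$, this yields
$$\operatorname{Cov}(H_b,H_h)=\sum_i\mathbb E(\xi_i')^2+\mathbb E[\xi^\top\nabla^2V(Y)\,\xi]\ge\sum_i\mathbb E[(\xi_i')^2+\xi_i^2]\ge\kappa^{-1}\operatorname{Var}H_h.$$
By Cauchy–Schwarz, the Poincaré inequality and (2),
$$\operatorname{Var}H_h\le\kappa^2\operatorname{Var}H_b\le\kappa^2\|b\|^2\sum_i\mathbb E(1+|Y_i|)^2\le10\kappa^2d\,\|b\|^2.$$
Finally, $g_t$ is $\kappa$-Lipschitz, so $\operatorname{Var}g_t\le\kappa^2$. For every $t$,
$$|h(t)|\le|b(t)|+|\operatorname{Cov}(g_t,H_h)|\le5\kappa^2\sqrt d\,\|b\|.\qquad∎$$

*Proof of (iii).* We have $\operatorname{Var}g_t\le\kappa^2/w(t)^2$. For $t'=(j,s')$, we also have $|\chi_{t'}(y)|\le2d(1+|y_j|)^4/w(t')$. Hence
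$$|K_{F^\star}(t,t')|\le\frac{\mathrm{poly}}{w(t)w(t')}.$$
Together with (4), this lets us set each component of the pilot to zero whenever one of its arguments has $|s|>R'$, for some $R'=\mathrm{poly}/\delta$.

Restrict now to $|s|\le R'$, and let $\mathsf P$ denote a polynomial in $d,\kappa,1/\delta$. Recall that $\nabla V$ is $\kappa$-Lipschitz and that the marginal densities are at most $\sqrt\kappa$. The maps $s\mapsto g_{(i,s)}$ and $s\mapsto\bar\chi_{(i,s)}$ are therefore bounded and $\frac12$-Hölder into $L^2(\pi^\star)$, with constants $\mathsf P$. So $F^\star$ and $K_{F^\star}$ are $\frac12$-Hölder with constant $\mathsf P$. It suffices to estimate them to accuracy $\delta/2$ on a grid of polynomial size.

Let $\lambda\in(0,1)$. By Theorem 1 and Markov's inequality, we obtain $\hat q$ with $W_2(\hat q,\pi^\star)\le\lambda$, with probability at least $1-\eta/2$. The cost is polynomial in $d,\kappa,1/\lambda,1/\eta$. Under an optimal coupling $(Y,\hat Y)$,
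$$\|g_t(Y)-g_t(\hat Y)\|_{L^2}\le\kappa\lambda,$$
$$\mathbb P\big(\mathbf 1_{\{Y_j>s\}}\ne\mathbf 1_{\{\hat Y_j>s\}}\big)\le\mathbb P(|Y_j-s|\le\sqrt\lambda)+\mathbb P(|Y-\hat Y|>\sqrt\lambda)\le2\sqrt{\kappa\lambda}+\lambda.$$
The means of $g_t$, $\chi_{t'}$ and $g_t\chi_{t'}$ under $\hat q$ thus differ from those under $\pi^\star$ by at most $\mathsf P\lambda^{1/4}$. Their second moments under $\hat q$ are at most $\mathsf P$.

Take $\lambda$ to be a sufficiently small inverse polynomial, and estimate these means from polynomially many independent draws from $\hat q$. Chebyshev's inequality and a union bound over the grid finish the proof. ∎

## B Coins, bounded estimators and recursion

We use the following gambler's ruin bound. A $\pm1$ random walk with mean step $\mu$ first reaches distance $k$ from its start after an expected time
$$k\tanh(k\operatorname{artanh}\mu)/\mu\le k^2,$$
with limits taken at $\mu=0,\pm1$. In particular, it leaves $(0,k)$ in expected time at most $k^2$.

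*Proof of Lemma 4.* (i) Round the inputs to $\pm1$ and use them as the steps of a walk started at $0$. Return $1$ if the first step is upward and the walk reaches $k$ before returning to $0$. With $\varrho=(1-\mu)/(1+\mu)$, this has probability
$$\psi_k(\mu)=\frac{\mu}{1-\varrho^k},\qquad\psi_k(0)=\frac1{2k}.$$
Since $\psi_k(-\mu)=\mu\varrho^k/(1-\varrho^k)$, the stated identity holds. The inequality follows from this identity and the monotonicity of $\psi_k$, which is seen by coupling the walks.

(ii) Put $b_j=b\,2^{1-2^{-j}}$ and $k_j=6\cdot2^j$. Start at position $x=1$ in stage $j=0$. At each step, move up with probability $1/(1+b_j)$. Otherwise flip the input coin, moving down on heads and staying put on tails. Return $1$ on reaching $0$. On reaching $k_j$, pass to stage $j+1$ with probability $(b_j/b_{j+1})^{k_j}=1/8$, and otherwise return $0$.

For every $p$, the walk moves with probability at least $1/(1+2b)$ at each step. The expected number of steps is therefore at most
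$$\sum_{j\ge0}8^{-j}(1+2b)k_j^2=72(1+2b).$$
The process $(b_jp)^x$, set to zero upon returning $0$, is a martingale started at $bp$. If $p\le1/(2b)$, it stays in $[0,1]$ and its final value is the output. Optional stopping gives the claim.

(iii) Draw $N\ge0$ with $\mathbb P(N=n)=2^{-n-1}$. Apply (ii) with $b=2$ to the complemented coin, independently $N$ times. Return $2$ if all results are heads, and $0$ otherwise. If $p\ge3/4$, the mean is $\sum_{n\ge0}2^{-n}\{2(1-p)\}^n=1/p$.

(iv) Let $k=\lceil4\rho/r\rceil$ and $b=2\rho/r$. Draw a uniform sign $\sigma$, amplify a $\psi_k(\sigma\mu/\rho)$-coin by $b$, and multiply the result by $\sigma r$. If $|\mu|\le r/8$, then $\psi_k(\pm\mu/\rho)\le r/(4\rho)=1/(2b)$. The mean is then
$$\tfrac{rb}2\{\psi_k(\mu/\rho)-\psi_k(-\mu/\rho)\}=\mu.$$
The expected cost is $O(bk^2)$ for every input law.

(v) Draw a Poisson process of rate $L$ on $I$. At each of its points, call the estimator and keep the point with probability equal to the output divided by $L$. The kept points form a Poisson process of intensity $f$. Return $1$ if there are none. ∎

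*Proof of Lemma 5.* Let $\mathcal A_0$ be any subroutine with values in $\{-\rho,\rho\}$, and let $\mathcal A_{n+1}$ be $\mathcal A$ with subroutine $\mathcal A_n$. By induction, $\mathcal A_n$ halts almost surely, makes at most $2^{-n}$ calls to $\mathcal A_0$ on average, and has expected cost at most $2b$ outside those calls.

Couple the recursive procedure with $\mathcal A_n$ so that they agree until the first call at depth $n$. Such a call occurs with probability at most $2^{-n}$. The recursive procedure therefore halts almost surely, and monotone convergence bounds its expected cost by $2b$. This proves (i).

For (ii), take $\mathcal A_0$ to have mean $f$. It is used only in the analysis and need not be implementable. Every $\mathcal A_n$ then has mean $f$, so the mean of the recursive procedure differs from $f$ by at most $2\rho\,2^{-n}$. Letting $n\to\infty$ completes the proof. ∎
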